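# AFFINE RESIDUALS AND GLOBAL CONVERGENCE OF FACTORIZED QUASI-NEWTON METHODS FOR UNIFORMLY CONVEX LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Appending identically zero residuals leaves a least squares problem unchanged, but it gives a factorized quasi-Newton method more rows to update. This paper asks whether such rows matter. Suppose that a problem in $n$ variables has $n$ affine residuals, possibly zero, whose rows in the initial factor are linearly independent. It is proved that the unsized factorized methods of Xu, Ma and Kong, with Wolfe line searches, then never break down. If the objective is uniformly convex, every such method with Broyden parameter bounded below one, BFGS included, converges globally. The convergence is superlinear under the usual conditions on the Hessian and the step lengths. With zero residuals appended, the results extend to Biggs sizing, the rates requiring a nonzero optimal residual. An explicit linear rate is given for the unsized BFGS method. For $n\ge3$ the number $n$ is sharp: on a real analytic, uniformly convex problem with $n-1$ independent linear residuals, that method with exact line searches converges to a nonstationary point.

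## 1. Introduction

Let $r=(r_1,\dots,r_m)^T$ be a vector of residuals in $n$ variables, with Jacobian $A(x)$. We wish to minimize

$$f(x)=\tfrac12\,r(x)^Tr(x), \tag{1}$$

whose gradient is $g=A^Tr$ and whose Hessian is $G=A^TA+\sum_i r_i\nabla^2r_i$. A factorized quasi-Newton method keeps an $m\times n$ correction $L_k$ to $A_k=A(x^{(k)})$ and sets

$$B_k=(A_k+L_k)^T(A_k+L_k),\qquad B_kd^{(k)}=-g_k,\qquad x^{(k+1)}=x^{(k)}+\delta_k, \tag{2}$$

where $g_k=g(x^{(k)})$ and $\delta_k=\alpha_kd^{(k)}$. The step length $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x^{(k+1)})\le f(x^{(k)})+\rho\,g_k^T\delta_k,\qquad g_{k+1}^T\delta_k\ge\sigma g_k^T\delta_k, \tag{3}$$

with $0<\rho<\frac12$ and $\rho<\sigma<1$.

Methods of this form are due to Yabe and Takahashi [12], who gave updates of BFGS and DFP type. One-parameter families were found by Xu, Ma and Kong [11] and by Yabe and Yamaki [13]. The convergence theorems of these papers are local: the initial point and the initial matrix must both be accurate. Global convergence, for nonconvex problems too, has been obtained by changing the algorithm. Zhou and Zhang [15] regularize the factorized method and use a new line search, while hybrid methods [7,14] switch between different matrices.

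For ordinary quasi-Newton methods on uniformly convex functions no change is needed. This was proved by Powell [10] for BFGS, and by Byrd, Nocedal and Yuan [4] for the convex Broyden class without DFP. Their arguments rest on a lower bound for $\det B_k$. A factorized method replaces $A_k+L_k$ by $A_{k+1}+L_k$ before each update. This replacement may reduce the determinant by any factor, so the bound is lost.

Now append to $r$ some components that are identically zero. The Gauss-Newton, BFGS and hybrid methods do not notice them. A factorized method does, provided that the new rows of $L_1$ are nonzero. Can such rows change its convergence, and how many are needed? The question does not seem to have been raised before.

In section 2 we show that rows belonging to affine residuals obey a linear recursion of their own. When they have rank $n$, this recursion supplies the missing determinant bound.

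In section 3 global and superlinear convergence on uniformly convex problems is deduced for the class of [11], with parameters bounded away from DFP. The updating formulae are used as they stand. Section 4 gives an explicit rate for the unsized BFGS method.

In section 5 it is shown that, for this method and $n\ge3$, no block of appended rows of rank less than $n$ suffices, even if the problem already has $n-1$ independent linear residuals.

The following assumptions are used where indicated.

**(A1):** $r$ is twice continuously differentiable on an open convex set $\Omega$, and the level set $\mathcal D=\{x\in\Omega: f(x)\le f(x^{(1)})\}$ is compact and convex.

**(A2):** $\mu I\preceq G(x)\preceq MI$ on $\mathcal D$, where $\mu>0$. The minimizer is denoted by $x^*$.

**(A3):** $\|G(x)-G(x^*)\|=O(\|x-x^*\|)$ as $x\to x^*$.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm and $e_i$ for the coordinate vectors. The letter $C$ denotes positive constants independent of $k$. A run stops if $g_k=0$, and in sections 3 and 4 we assume that this does not happen.

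## 2. Anchored Factorized Methods

Put

$$F_k=A_k+L_k,\qquad F_k^\#=A_{k+1}+\beta_kL_k=\beta_kF_k+D_k,\qquad D_k=A_{k+1}-\beta_kA_k, \tag{4}$$

and $B_k^\#=F_k^{\#T}F_k^\#$. The *unsized* method has $\beta_k=1$. The *sized* method of [11] uses the factor of Biggs [1],

$$\beta_k=\min\{r^{(k+1)T}r^{(k)}/r^{(k)T}r^{(k)},\,1\},\qquad r^{(k)}=r(x^{(k)}). \tag{5}$$

We add the convention that $\beta_k=1$ if (5) happens to be exactly zero.

The secant vector is either

$$\gamma_k=g_{k+1}-g_k \tag{6}$$

or

$$\gamma_k=(A_{k+1}-A_k)^Tr^{(k+1)}+A_{k+1}^TA_{k+1}\delta_k. \tag{7}$$

Condition (3) gives $\delta_k^T\gamma_k>0$ for (6). We allow (7) at any step where it satisfies the same inequality.

The updates (33) and (40) of [11] multiply $F_k^\#$ on the right, as in the product form of Brodlie, Gourlay and Greenstadt [2]. Writing $B,\delta,\gamma$ for $B_k^\#,\delta_k,\gamma_k$, they read

$$F_{k+1}=F_k^\#T_k,\qquad T_k=I+\frac{\big((a-d)\delta+bB^{-1}\gamma\big)\gamma^T}{\delta^T\gamma}-c\,\frac{\delta\delta^TB}{\delta^TB\delta}. \tag{8}$$

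The parameters may depend on $k$ and satisfy

$$c+d=1,\qquad ad\,\delta^TB\delta=bc\,\delta^T\gamma,\qquad \|F_k^\#(a\delta+bB^{-1}\gamma)\|^2=\delta^T\gamma .$$

By formula (34) of [11], the result is the Broyden update of $B_k^\#$ with parameter $\phi_k=d^2$:

$$B_{k+1}=B-\frac{B\delta\delta^TB}{\delta^TB\delta}+\frac{\gamma\gamma^T}{\delta^T\gamma}+\phi_k(\delta^TB\delta)\,ww^T,\qquad w=\frac{\gamma}{\delta^T\gamma}-\frac{B\delta}{\delta^TB\delta}. \tag{9}$$

The factorized BFGS method is the case $b=d=0$, $a>0$.

**Definition.** An *anchor* is an $m\times n$ matrix $W$ with orthonormal columns such that $W^Tr(x)$ is affine in $x$ and $Z_1=W^TF_1$ is nonsingular. For the sized method we require $W^Tr(x)$ to be constant.

There are two main examples.

(i) Suppose that $n$ of the residuals are affine with linearly independent gradients, as happens when $f$ contains a Tikhonov term $\frac\lambda2\|x-x_0\|^2$ with $\lambda>0$. Then the unsized method with the usual choice $L_1=0$ has an anchor.

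(ii) Let $Z$ be a matrix with $n$ columns. To *pad by $Z$* is to replace $r$ by $\binom r0$ and $L_1$ by $\binom{L_1}Z$. This does not change $f$. If $Z$ has rank $n$, for instance $Z=\zeta I$ with $\zeta\ne0$, then both the unsized and the sized method have an anchor, whatever the problem.

The appended rows are updated by (8) together with the others. Thus padding is not a fixed regularization, and $B_{k+1}\delta_k=\gamma_k$ still holds exactly.

**Theorem 2.1.** *Suppose that there is an anchor and that $\delta_k^T\gamma_k>0$ at each step. Then all $B_k$ and $B_k^\#$ are positive definite. The matrices $Z_k=W^TF_k$ satisfy*

$$Z_{k+1}=\beta_kZ_kT_k, \tag{10}$$

$$\det B_{k+1}\ge(\det Z_{k+1})^2\ge\beta_k^{2n}\,\frac{\delta_k^T\gamma_k}{\delta_k^TB_k^\#\delta_k}\,(\det Z_k)^2. \tag{11}$$

*Proof:* The definition gives $W^TD_k=0$, and hence $W^TF_k^\#=\beta_kZ_k$. Since $W$ has orthonormal columns,

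$$B_k\succeq Z_k^TZ_k,\qquad B_k^\#\succeq\beta_k^2Z_k^TZ_k .$$

If $Z_k$ is nonsingular, both matrices are therefore positive definite, $T_k$ is defined, and (8) gives (10).

The first three terms of (9) form a positive definite matrix with determinant $(\det B)\,\delta^T\gamma/\delta^TB\delta$, and the last term is positive semidefinite. Hence

$$(\det T_k)^2=\frac{\det B_{k+1}}{\det B_k^\#}\ge\frac{\delta_k^T\gamma_k}{\delta_k^TB_k^\#\delta_k}.$$

This proves (11). In particular $Z_{k+1}$ is nonsingular, and induction completes the proof. ∎

No convexity is used here. The inequalities for $(\det Z_k)^2$ can be multiplied over $k$, however much the change of Jacobian reduces $\det B_k$ in a single step.

## 3. Convergence Properties

Assume (A1) and (A2). Let $\Delta_k=f(x^{(k)})-f(x^*)$, and let $\theta_k$ be the angle between $\delta_k$ and $-g_k$. Uniform convexity and (3) give

$$\frac\mu2\|\delta_k\|^2\le-g_k^T\delta_k\le\frac{(g_{k+1}-g_k)^T\delta_k}{1-\sigma}\le\frac{M\|\delta_k\|^2}{1-\sigma}. \tag{12}$$

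Together with $\|g_k\|^2\ge2\mu\Delta_k$, this yields the standard bounds

$$\Delta_k-\Delta_{k+1}\ge\frac{\rho\mu}2\|\delta_k\|^2,\qquad \Delta_k-\Delta_{k+1}\ge\frac{2\rho(1-\sigma)\mu}{M}\,\Delta_k\cos^2\theta_k. \tag{13}$$

We use the notation

$$u_k=\frac{\delta_k}{\|\delta_k\|},\quad v_k=\frac{\gamma_k}{\|\delta_k\|},\quad q_k=u_k^TB_k^\#u_k,\quad t_k=\frac{\|B_k^\#u_k\|^2}{q_k},\quad \tau_k=\|F_k\|_F,\quad h_k=\|D_k\|_F .$$

Note that $q_k\le t_k\le\|F_k^\#\|^2$. If $|\beta_k|\le1$, the trace of (9) gives

$$\tau_{k+1}^2\le(\tau_k+h_k)^2+\frac{\|v_k\|^2}{u_k^Tv_k}-(1-\phi_k)t_k+\phi_kR_k, \tag{14}$$

where

$$R_k=\frac{q_k\|v_k\|^2}{(u_k^Tv_k)^2}-\frac{2v_k^TB_k^\#u_k}{u_k^Tv_k}.$$

The direction is computed from $B_k$, whereas (11) and (14) involve $B_k^\#$. The next lemma connects the two without using a condition number.

**Lemma 3.1.** *If $0<|\beta_k|\le1$, then*

$$q_k\le8t_k\cos^2\theta_k+4h_k\tau_k\cos\theta_k+12h_k^2. \tag{15}$$

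*Proof:* Omit the index $k$ and put $\hat F=\beta F=F^\#-D$. The vector $\hat F^T\hat Fu$ is a positive multiple of $-g$, and

$$\hat F^T\hat Fu=B^\#u-D^TF^\#u-\hat F^TDu .$$

Therefore

$$\|\hat Fu\|^2=\|\hat F^T\hat Fu\|\cos\theta\le(\sqrt{qt}+h\sqrt q+h\tau)\cos\theta .$$

Insert this into $q\le2\|\hat Fu\|^2+2h^2$. The inequalities $2\sqrt{qt}\cos\theta\le q/4+4t\cos^2\theta$ and $2h\sqrt q\le q/4+4h^2$ then give (15). ∎

The trace and determinant argument of [10,4] can now be carried out.

**Theorem 3.2.** *Suppose that (A1) and (A2) hold, that there is an anchor, and that $\phi_k\le\bar\phi<1$. Then $x^{(k)}\to x^*$. If the method is unsized, or if $f(x^*)>0$, the convergence is R-linear.*

*Proof:* A linear change of variables multiplies $F_k$ on the right by a fixed nonsingular matrix and transforms $T_k$ by a similarity (compare [11, Theorem 3.1]). It preserves (3), (5) and the anchor. So we may assume $G(x^*)=I$.

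If the method is sized and $f(x^{(k)})\to0$, then $x^{(k)}\to x^*$ and $f(x^*)=0$, and nothing more is claimed. We exclude this case and prove R-linear convergence in all others.

By (12), $r^{(k)T}(r^{(k+1)}-r^{(k)})=g_k^T\delta_k+O(\|\delta_k\|^2)=O(\|\delta_k\|^2)$. Since $A$ is Lipschitz on $\mathcal D$, we obtain

$$0\le1-\beta_k\le C\|\delta_k\|^2,\qquad h_k\le C\|\delta_k\|\le C\cos\theta_k, \tag{16}$$

where the last inequality also comes from (12). By (13), $\sum\|\delta_k\|^2<\infty$. Hence $\beta_k\to1$, $\prod_k|\beta_k|>0$ and $\sum h_k^2<\infty$.

The vectors (6) and (7) differ by $O(\|\delta_k\|^2)$. So for all large $k$ we have $u_k^Tv_k\ge\mu/2$ and $\|v_k\|\le2M$, while (15) and (16) give

$$q_k\le CN_k\cos\theta_k,\qquad N_k=1+t_k+h_k\tau_k. \tag{17}$$

We claim that $R_k\le o(1)N_k$. By (13), either $\cos\theta_k\to0$ or $x^{(k)}\to x^*$. In the first case (17) gives

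$$R_k\le C\sqrt{q_kt_k}\le CN_k\sqrt{\cos\theta_k}.$$

In the second case $v_k-u_k\to0$, and

$$R_k\le-q_k+C\|v_k-u_k\|\,t_k. \tag{18}$$

This proves the claim. It follows from (14) that, for all large $k$,

$$\tau_{k+1}^2+\tfrac12(1-\bar\phi)t_k\le\tau_k^2+3h_k\tau_k+C. \tag{19}$$

Let $\bar\tau=\max_{j\le k+1}\tau_j$. Since $\sum_{j\le k}h_j\le C\sqrt k$, summing (19) gives $\bar\tau^2\le C\bar\tau\sqrt k+Ck$. Thus $\bar\tau^2\le Ck$, and summing again gives

$$\sum_{j\le k}N_j\le Ck .$$

In particular $\det B_{k+1}\le(Ck)^n$. Multiplying the inequalities (11), we find $\prod_{j\le k}q_j\ge C^{-k}$. The arithmetic-geometric mean inequality gives $\prod_{j\le k}N_j\le C^k$, so (17) implies

$$\prod_{j\le k}\cos\theta_j\ge C^{-k}.$$

The same mean inequality now gives $\sum_{j\le k}\cos^2\theta_j\ge k/C$. By (13), $\Delta_{k+1}\le\Delta_1e^{-k/C}$. ∎

For the rate of convergence we use the function $\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [3], with the determinant taken over the anchored rows only.

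**Theorem 3.3.** *Let the assumptions of Theorem 3.2 and (A3) hold, and let the method be unsized or $f(x^*)>0$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\alpha_k=1$ satisfies (3) for all large $k$. If the unit step is eventually taken, or if the line searches are eventually exact, then*

$$\sum_k\frac{\|x^{(k+1)}-x^*\|^2}{\|x^{(k)}-x^*\|^2}<\infty. \tag{20}$$

*In particular the convergence is Q-superlinear.*

*Proof:* Again let $G(x^*)=I$, and put $\eta_k=\|x^{(k)}-x^*\|$. Theorem 3.2 gives $\sum\eta_k<\infty$. By (16) and (A3), the numbers $h_k$, $1-\beta_k$ and $\|v_k-u_k\|$ are $O(\eta_k)$. Define

$$\Psi_k=\tau_k^2-2\ln|\det Z_k| .$$

By Theorem 2.1,

$$\Psi_k\ge\operatorname{tr}B_k-\ln\det B_k\ge\max\{n,\tau_k^2/2\}. \tag{21}$$

Hence $t_k\le C\Psi_k$. For large $k$, (11), (14) and (18) give

$$\begin{aligned}\Psi_{k+1}&\le(1+C\eta_k)\Psi_k+1-(1-\phi_k)t_k-\phi_kq_k+\ln q_k\\&=(1+C\eta_k)\Psi_k-(1-\phi_k)(t_k-q_k)-(q_k-1-\ln q_k).\end{aligned}$$

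The two subtracted terms are nonnegative. Therefore $\Psi_k$ is bounded and both terms are summable. By (21), $B_k$ and $B_k^{-1}$ are bounded. Also $q_k\to1$, and

$$\|(B_k^\#-I)u_k\|^2=q_k(t_k-q_k)+(q_k-1)^2$$

is summable. Since $B_k^\#-B_k=O(\eta_k)$, the numbers $\chi_k=\|(B_k-I)u_k\|$ are square summable.

The remainder follows Dennis and Moré [6]. From $g_k+d^{(k)}=(I-B_k)d^{(k)}$ and $g_k=x^{(k)}-x^*+O(\eta_k^2)$ we get

$$\|x^{(k)}+d^{(k)}-x^*\|\le C(\chi_k+\eta_k)\eta_k. \tag{22}$$

Consequently $g_k^Td^{(k)}=-\eta_k^2(1+o(1))$. The unit step changes $f$ by $-\frac12\eta_k^2(1+o(1))$, and $g(x^{(k)}+d^{(k)})^Td^{(k)}=o(\eta_k^2)$. So this step eventually satisfies (3), and also the two-sided curvature condition used in [11].

For unit steps, (20) follows from (22). An exact search gives a value of $f$ no larger than the unit step does, so the same bound holds with another constant. ∎

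## 4. An Explicit Rate

We next show how the size of the anchored block affects the number of iterations. Let $\|A(x)-A(y)\|_F\le\ell\|x-y\|$ on $\mathcal D$, and put

$$\kappa=\frac M\mu,\qquad\Lambda=\frac{\ell^2\Delta_1}{\mu^2},\qquad H=\mu(\kappa+\Lambda).$$

**Theorem 4.1.** *Suppose that (A1) and (A2) hold and that there is an anchor. For the unsized factorized BFGS method with (6),*

$$\Delta_{k+1}\le\Delta_1\exp\left(-\frac{k}{C(1+\Lambda)(\kappa+\Lambda)}\right) \tag{23}$$

*whenever*

$$k\ge\max\left\{\frac{\operatorname{tr}B_1}{H},\ \ln\frac{H^n}{(\det Z_1)^2}\right\}. \tag{24}$$

*The constant $C$ depends only on $\rho$ and $\sigma$.*

*Proof:* In this proof all constants depend only on $\rho$ and $\sigma$, and sums and products run over $1\le j\le k$. Let $\xi_j=1-\Delta_{j+1}/\Delta_j$ and $X=\sum\xi_j$, so that $\Delta_{k+1}\le\Delta_1e^{-X}$. By (13),

$$\sum h_j^2\le C\ell^2(\Delta_1-\Delta_{k+1})/\mu\le C\mu\Lambda\min\{1,X\}. \tag{25}$$

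Since $\|\gamma_j\|^2\le M\delta_j^T\gamma_j$, inequality (14) becomes $\tau_{j+1}^2+t_j\le(\tau_j+h_j)^2+M$. Sum it as we summed (19), using (25) and $\tau_1^2\le Hk$. This gives

$$\max_{j\le k+1}\tau_j^2\le CHk,\qquad\sum t_j\le CHk. \tag{26}$$

Hence $\det B_{k+1}\le H^n\exp(\tau_{k+1}^2/H)\le H^ne^{Ck}$. Put $\hat q_j=q_j/u_j^Tv_j$. From (11) and (24) we have $\prod\hat q_j\ge e^{-Ck}$, and therefore

$$\sum\hat q_j^{1/2}\ge k/C. \tag{27}$$

On the other hand $u_j^Tv_j\ge\mu$, and (3) gives

$$\frac{\cos^2\theta_j}{u_j^Tv_j}=\frac{(g_j^T\delta_j)^2}{\|g_j\|^2\,\delta_j^T\gamma_j}\le\frac{C\xi_j}{\mu}.$$

Thus Lemma 3.1 implies

$$\hat q_j\le\frac C\mu\left(\xi_jt_j+\xi_j^{1/2}h_j\tau_j+h_j^2\right).$$

Take square roots and sum. By the Cauchy-Schwarz inequality, (25) and (26),

$$\frac1k\sum\hat q_j^{1/2}\le C\left[\left(\frac{(\kappa+\Lambda)X}{k}\right)^{1/2}+\left(\frac{\Lambda(\kappa+\Lambda)X}{k}\right)^{1/4}+\left(\frac{\Lambda X}{k}\right)^{1/2}\right].$$

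Comparison with (27) gives $(1+\Lambda)(\kappa+\Lambda)X\ge k/C$, which proves (23). ∎

For padding by $\zeta I$, the second term in (24) is $n\ln(H/\zeta^2)$, and the rate in (23) does not depend on $\zeta$. When $\Lambda\le1$ the rate is $\exp(-k/(C\kappa))$. This is the dependence on $\kappa$ obtained by Jin, Jiang and Mokhtari [8] for the ordinary BFGS method.

## 5. Necessity of Rank $n$

Newton's method for equations can converge to a nonstationary point where the Jacobian is singular [9], and the ordinary BFGS method can fail on nonconvex functions [5]. Neither cause is present in the following result. The case $Z=0$ is the method without padding.

**Theorem 5.1.** *Let $n\ge3$, and let $Z$ be any matrix with $n$ columns and rank less than $n$. There are a starting point and a real analytic problem with $n+1$ residuals such that:*

*(a) (A1)–(A3) hold, $r(x^*)=0$, the Jacobian has rank $n$ throughout $\Omega$, and $n-1$ of the residuals are linearly independent linear functions;*

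*(b) the unsized factorized BFGS method with (6) and exact line searches, started from $L_1=0$ and padded by $Z$, satisfies (3), and all its matrices $B_k$ and $B_k^\#$ are positive definite;*

*(c) the iterates form an infinite sequence converging to a point $\bar x$ with $g(\bar x)\ne0$.*

By a linear change of variables we may assume that $Ze_1=0$ and that $\|Z\|$ is as small as we like. On $\Omega=\{x:1+2x_1>x_2^2+\dots+x_n^2\}$ define

$$s(x)=\sqrt{1+2x_1-x_2^2-\dots-x_n^2}-1,\qquad r=(s\cos\omega,\ x_2,\dots,x_n,\ s\sin\omega)^T. \tag{28}$$

Here $\omega(x)$ is a polynomial to be chosen. Whatever $\omega$ is,

$$f=x_1-s,\qquad g=\frac{x-fe_1}{1+s}. \tag{29}$$

The function $f$ is convex, with $x^*=0$ and $G(0)=I$. Moreover

$$A^TA\succeq\nabla s\nabla s^T+\sum_{i\ge2}e_ie_i^T\succ0,$$

because $\partial s/\partial x_1>0$. If $x^{(1)}=O(\epsilon)$ with $\epsilon$ small, then $G=I+O(\epsilon)$ on $\mathcal D$. So (a) holds, and exact line searches satisfy (3).

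We identify $\mathbb R^n$ with the first $n$ coordinates of the padded residual space, and let $J$ be the matrix of this inclusion. Call a point *plain* if $\omega$ and $\nabla\omega$ vanish there. At a plain point the padded Jacobian is $J-e_1g^T$. Put $K_k=J+L_k$.

For the BFGS method, (8) reads

$$T_k=I+u_kp_k^T,\qquad p_k=\frac{v_k}{(q_k\,u_k^Tv_k)^{1/2}}-\frac{B_k^\#u_k}{q_k}. \tag{30}$$

If $x^{(k+1)}$ is plain, then $F_k^\#=K_k-e_1g_{k+1}^T$. The exact search gives $F_k^\#u_k=K_ku_k$, and hence

$$K_{k+1}=K_kT_k. \tag{31}$$

So a rank deficiency of $K_k$ persists. The next lemma shows that it confines the iterates to a plane.

**Lemma 5.2.** *Suppose that all $x^{(k)}$ with $k\ge3$ are plain, that $F_3$ has rank $n$ and that $K_3$ has rank $n-1$. Suppose that the orthogonal projection $\hat e$ of $e_1$ on the range $\mathcal R$ of $K_3$ is neither $0$ nor $e_1$. Let*

$$V=\{y:K_3y\in\mathbb R\hat e\},$$

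*which has dimension two, and let $\bar x$ minimize $f$ on $x^{(3)}+V$. Then, as long as no iterate equals $\bar x$, the factors $F_k$ and $F_k^\#$ have rank $n$ and $\delta_k\in V$ for $k\ge3$.*

*Proof:* Assume inductively that $F_k$ has rank $n$, that $K_k$ has range $\mathcal R$, and that $V=\{y:K_ky\in\mathbb R\hat e\}$.

The matrix $K_k-\hat eg_k^T$ maps into $\mathcal R$, so it has a null vector $z\ne0$. Then $F_kz=-(g_k^Tz)(e_1-\hat e)$, which forces $g_k^Tz\ne0$. Since $e_1-\hat e\perp\mathcal R$,

$$B_kz=\|e_1-\hat e\|^2(g_k^Tz)\,g_k .$$

Thus $\delta_k$ is parallel to $z$, and $K_k\delta_k=(g_k^T\delta_k)\hat e\ne0$. It follows that $V=\ker K_k\oplus\mathbb R\delta_k$.

Suppose $F_k^\#y=0$ with $y\ne0$. As $e_1\notin\mathcal R$, we have $K_ky=0$ and $g_{k+1}^Ty=0$. Together with $g_{k+1}^T\delta_k=0$ this gives $g_{k+1}\perp V$, that is, $x^{(k+1)}=\bar x$.

Otherwise $F_k^\#$ has rank $n$, so $T_k$ is nonsingular and $F_{k+1}$ has rank $n$. By (31), $K_{k+1}$ has range $\mathcal R$, and the columns of $K_{k+1}-K_k$ are multiples of $\hat e$. This completes the induction. ∎

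*Proof of Theorem 5.1:* We prescribe $\omega$ and $\nabla\omega$ at the first two iterates and compute the run as if all later iterates were plain. A polynomial with these data is supplied at the end. Arrows denote limits as $\epsilon\to0$ and $Z\to0$. Coordinates after the third are zero in all explicitly written vectors.

*Step 1. Making $K_2$ singular.* Take $x^{(1)}=\epsilon(10\sqrt3,1,9)^T$ and $\omega(x^{(1)})=0$. Since $s(x^{(1)})\ne0$, the choice of $\nabla\omega(x^{(1)})$ makes row $n+1$ of $A_1$ an arbitrary vector $b^T$. Thus $B_1=B^0+bb^T$, with $B^0$ independent of $b$. As $e_2^Tg_1>0$, for large $\lambda_0$ we may take

$$b=\frac{\lambda_0g_1-B^0e_2}{\big(e_2^T(\lambda_0g_1-B^0e_2)\big)^{1/2}} .$$

Then $B_1e_2=\lambda_0g_1$, so the first direction is parallel to $e_2$. By (29), $x^{(2)}=\epsilon(10\sqrt3,0,9)^T$.

Set $\omega(x^{(2)})=\pi/2$. Row $n+1$ of $A_2$ is then $(e_1-g_2)^T$. Row 1 is $-s\nabla\omega^T$, which we may choose to be $(\alpha,\sqrt3,0)$ for any $\alpha$.

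Let $z_0=\sqrt3e_1+e_2$. From $e_2^Tg_2=0$ and $Ze_1=0$ we get $F_1^\#e_2=K_1z_0$. Writing $T_1=I+e_2p^T$, we obtain

$$K_2=K_1(I+z_0p^T).$$

By (30), $p$ is affine in $\alpha$, and $p\to(-\sqrt3\alpha/4,-1/2,0)^T$. So we can choose $\alpha$ with $p^Tz_0=-1$ exactly, and then $\alpha\to2/3$.

Now $K_2$ has rank $n-1$ and kernel $\mathbb Rz_0$. Direct calculation gives

$$B_2\to\operatorname{diag}(\tfrac{10}9,1,\dots,1),\qquad K_2\to w_0k_0^T+\sum_{i=3}^ne_ie_i^T,$$

where $w_0=(\sqrt3/2,-1/2,0)^T$ and $k_0=(1/\sqrt3,-1,0)^T$.

*Step 2. The plane.* The second search line has limiting direction $u=(\sqrt3/2,0,1/2)^T$, and

$$x^{(3)}/\epsilon\to\tfrac14(\sqrt3,0,-3)^T .$$

The projection of $e_1$ on the range of $K_2$ tends to $\frac{\sqrt3}2w_0$, so it is neither $0$ nor $e_1$. Also $g_3^Tz_0/\epsilon\to3/4$. Hence $F_2^\#=K_2-e_1g_3^T$ has rank $n$, and so has $F_3$. By (31), $K_3$ and $K_2$ have the same range. Thus Lemma 5.2 applies.

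In the limit $K_2u=\frac12(w_0+e_3)$ and $q_2=\frac12$. By (30) and (31), the third row of $K_3$ tends to $\frac12\nu^T$, where

$$\nu=e_3-k_0+\sqrt2\,u=\left(\tfrac{\sqrt6}2-\tfrac1{\sqrt3},\ 1,\ 1+\tfrac1{\sqrt2}\right)^T,\qquad\|\nu\|^2=\tfrac{13}3 .$$

Rows $4,\dots,n$ tend to $e_4^T,\dots,e_n^T$. The scaled plane $(x^{(3)}+V)/\epsilon$ therefore tends to

$$\{x:\ \nu^Tx=-1,\ x_4=\dots=x_n=0\}.$$

The three entries of $\nu$ are positive, so $x^{(3)}+V$ contains none of $0$, $x^{(1)}$, $x^{(2)}$. In particular $g(\bar x)\ne0$. Moreover $\bar x/\epsilon\to-\frac3{13}\nu$.

Exact searches and the secant equation give

$$\gamma_k^T\delta_{k+1}=\delta_k^TB_{k+1}\delta_{k+1}=0. \tag{32}$$

Thus the limiting direction of $\delta_3$ is orthogonal to $u$ and $\nu$. With $y_k=x^{(k)}-\bar x$, we find

$$-\delta_3/\epsilon\to\tfrac3{28}(\sqrt3,4,-3)^T,\qquad y_4/\epsilon\to\tfrac17(\sqrt3,-3,-3)^T+\tfrac3{13}\nu. \tag{33}$$

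These two vectors are orthogonal, and both have a positive first entry.

*Step 3. The iterates tend to $\bar x$ without reaching it.* The constants in this step are uniform for small $\epsilon$ and $Z$. Let $\Pi$ be the orthogonal projector on $V$, and let $\lambda=1+s(\bar x)=1+O(\epsilon)$. For $y\in V$ put $\psi=f(\bar x+y)-f(\bar x)$. From (29) and $\Pi g(\bar x)=0$,

$$\Pi g(\bar x+y)=\frac{y-\psi\,\Pi e_1}{\lambda+e_1^Ty-\psi}.$$

Hence $\psi=\|y\|^2/(2\lambda)+O(\|y\|^3)$. It follows that $\lambda\Pi g(\bar x+y)=y+Q(y)$, where

$$Q(y)=-\lambda^{-1}\big((e_1^Ty)\,y+\tfrac12\|y\|^2\,\Pi e_1\big)+O(\|y\|^3),\qquad Q'(y)=O(\|y\|).$$

For $k\ge3$ write $y=y_k$, $z=y_{k+1}$ and $\delta=z-y$. Then $\|z\|\le2\|y\|\le C\epsilon$. The exact search gives

$$\delta^Tz=-\delta^TQ(z)=O(\|\delta\|\|z\|^2). \tag{34}$$

Consequently

$$\lambda\gamma_k^Tz=-\delta^TQ(z)+(Q(z)-Q(y))^Tz=Q(z)^Ty-Q(y)^Tz .$$

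The middle expression is $O(\|\delta\|\|y\|\|z\|)$. Expanding the last one and using (34), we get

$$2\lambda^2\gamma_k^Tz=\|\delta\|^2e_1^Tz-\|z\|^2e_1^T\delta+O(\|z\|\|y\|^3). \tag{35}$$

Suppose $z\ne0$. By (32), the next search line has distance $|\gamma_k^Tz|/\|\Pi\gamma_k\|$ from $\bar x$, and $\|\Pi\gamma_k\|\ge\|\delta\|/2$. Therefore

$$\|y_{k+2}\|\le C\|y_k\|\|y_{k+1}\|, \tag{36}$$

and $y_{k+2}\ne0$ whenever $\gamma_k^Tz\ne0$.

By (33), $y_3$ and $y_4$ are nonzero, and for $k=3$ the right side of (35) is at least $\epsilon^3/C$. So $y_5\ne0$.

Now let $k\ge4$, and suppose that $y_3,\dots,y_{k+1}$ are nonzero. For $4\le j\le k$, (36) gives $\|y_{j+1}\|\le C\epsilon\|y_j\|$, and (34) gives $|y_j^Ty_{j+1}|\le2\|y_{j+1}\|^2$. By (36), the angle between $y_j$ and $y_{j+1}$ thus differs from $\pi/2$ by at most $C\|y_{j-1}\|$. These deviations have sum $O(\epsilon)$.

Hence $y_{k+1}$ makes an angle $O(\epsilon)$ either with the line $\mathbb Ry_4$ or with its orthogonal complement in $V$. By (33),

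$$|e_1^Ty_{k+1}|\ge\|y_{k+1}\|/C .$$

The first term on the right of (35) therefore has modulus at least $\|y\|^2\|z\|/C$, while the others are $O(\epsilon\|y\|^2\|z\|)$. So $y_{k+2}\ne0$.

By induction and Lemma 5.2 the run is infinite and never breaks down. By (36) it converges to $\bar x$.

*Step 4. The polynomial.* Fix sufficiently small $\epsilon$ and $Z$. Choose an affine function $l$ that vanishes on $x^{(3)}+V$ but not at $x^{(1)}$ or $x^{(2)}$. By Hermite interpolation there is a polynomial $P$ such that $\omega=l^2P$ has the prescribed values and gradients at these two points. Every point of the plane is then plain. Thus the run computed above is the run of the method on (28). ∎

**Corollary 5.3.** *Let $n\ge3$. Consider the unsized factorized BFGS method with (3) and (6), started from $L_1=0$ and padded by $Z$. Every run on every problem satisfying (A1) and (A2) is well defined and converges to $x^*$ if and only if $Z$ has rank $n$.*

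*Proof:* Combine Theorems 2.1, 3.2 and 5.1. ∎

The example also shows that the threshold (24) must depend on $Z_1$. Take the problem constructed for $Z=0$ and pad it by $\zeta I$. The method then converges for every $\zeta\ne0$. By continuity, however, any fixed number of its iterates approach those of the failing run as $\zeta\to0$.

## 6. Conclusion

The factorized updates act on the right of $A_k+L_k$, and the change of Jacobian leaves the rows of affine residuals untouched. If these rows have rank $n$, their determinant provides the lower bound on which the global theory of ordinary quasi-Newton methods depends.

For uniformly convex problems with a Tikhonov term, the unsized methods of [11] with $L_1=0$ and $d^2\le\bar\phi<1$ are therefore globally convergent as they stand. Any other uniformly convex problem is covered after $n$ zero residuals are appended with a nonsingular initial block, and the sized methods are then covered too. For the unsized BFGS method with (6) and $n\ge3$, no smaller rank will do.

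Convergence is not claimed for the DFP update or for nonconvex objectives, although Theorem 2.1 excludes breakdown in both cases. For the sized method on zero residual problems we have proved convergence but no rate.
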